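# WHICH AGENTS NEVER SETTLE? BOOTSTRAP PERCOLATION IN POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Revision in a finite exact-potential game must stop when every worker's acceptance margin $\delta_i$ covers its report error $\beta_i$. Suppose a few margins fall short. Which of the other workers still settle, and how often do the rest move? We answer both questions exactly, in terms of bounds $\lambda_{ij}$ on how far worker $j$'s action can shift worker $i$'s comparisons. Start from the workers with $\delta_i<\beta_i$, and repeatedly add any worker whose surplus $\delta_i-\beta_i$ is less than its total influence from those already added. Everyone outside this bootstrap-percolation closure settles. In an explicit workboard game with independent noise, everyone inside it almost surely moves forever, however small the shortfall. The same rule governs random pairwise games and, for equal influences, survives when the well-calibrated workers best-respond. We then prove a flow law for closed paths in arbitrary exact-potential games. It shows that the attainable long-run move frequencies are described exactly by cut inequalities. An extension characterizes the workers that never settle when any prescribed set of links is read stale.

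## 1 INTRODUCTION

Agents that share a workboard need not be equally well calibrated. Anonymous (2026) models such a team as a finite exact-potential game in which worker $i$ misjudges improvements by at most $\beta_i$ and writes only when its report exceeds $\delta_i$. That paper proves that termination is universal exactly when $\delta_i\ge\beta_i$ for every worker. In its counterexample, one worker alternates between two actions while all others stay put. Is the failure always this local? If one worker never settles, who else is prevented from settling?

There is a reason to expect containment. A worker with $\delta_i>\beta_i$ lowers the potential by a fixed amount whenever it moves, while a barely miscalibrated worker can restore very little per move. The expectation is wrong. Many small errors can pay for one large improvement by a neighbor, and that neighbor can drive the next worker in the same way, as in an odometer. The size of the shortfall affects how often workers move, but not which workers can be kept moving.

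Our main contributions are:

- **An exact settling rule for each worker.** A worker settles in every game with the given influence bounds if and only if it lies outside a bootstrap-percolation closure. One family of games attains the closure for all margins, from every start, without an adversary (Theorem 4.3).
- **An exact description of activity.** Along any closed path, the workers' gains form a flow with capacities $\lambda_{ij}\min\{m_i,m_j\}$, where $m_i$ counts moves. The resulting cut inequalities are necessary and sufficient for a pattern of activity to be sustainable (Theorems 5.1 and 5.2).
- **Robustness of the rule.** The closure is attained by most pairwise games with logarithmically many actions. With equal influences it is also attained under best responses (Theorems 6.1 and 6.2).
- **Partly stale records.** For any pattern of fresh and stale links, we characterize the sets of workers that can move forever (Theorem 7.1).

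**Related work.** The reports, comparison influences, workboards and resampling dynamics are from Anonymous (2026). Its no-return argument (Theorem H.5) settles an individual worker whose surplus covers the variation caused by all opponents. Our containment lemma is its error-budget argument (Proposition H.1) with some coordinates frozen, and we claim little for that step. The new content is that this simple bound is exact, together with the description of move frequencies.

Monderer & Shapley (1996) show that gains sum to zero around a closed path; Theorem 5.1 refines this to every subset of players. The closest precedent for that refinement is Papp & Wattenhofer (2020), who bound stabilization times of binary majority and minority processes through flows of conflicts limited by switch counts. Our law allows arbitrary action sets and higher-order interactions, and it has a converse on every weighted graph. Babichenko & Tamuz (2016) bound one player's moves in a graphical potential game using a distance-weighted potential. Both papers concern dynamics in which every move is an improvement.

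Bootstrap percolation is classical (Chalupa et al., 1979; Holroyd, 2003). It describes one-time adoption in coordination games (Morris, 2000) and the sites that can flip in kinetically constrained models (Cancrini et al., 2008). In those models the threshold rule is part of the definition. Here it is derived for arbitrary payoffs, and what spreads is perpetual revision. Confining the effect of faulty processes is a standard goal in self-stabilization (Nesterenko & Arora, 2002). Work on near-potential games (Candogan et al., 2013) and on impaired or deviating learners (Brown et al., 2017; Shah & Marden, 2026) concerns the quality of long-run outcomes. We know of no earlier characterization of which players of a potential game settle when others do not.

## 2 MODEL

A finite exact-potential game has workers $N$, with $|N|=n$, finite action sets $S_i$, profiles $S=\prod_iS_i$, and a potential $\Phi:S\to\mathbb R$. When worker $i$ moves from $s_i$ to $a\ne s_i$, its true cost improvement is
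$$\Delta_i(s,a)=\Phi(s)-\Phi(a,s_{-i}).$$

Fix a symmetric nonnegative matrix $\lambda$ with zero diagonal. Let $\mathcal G(\lambda)$ be the class of games in which changing the action of $j\ne i$ changes any $\Delta_i(s,a)$ by at most $\lambda_{ij}$. This bounds a mixed difference of $\Phi$, so the conditions for $(i,j)$ and $(j,i)$ coincide. Write $\lambda(i,A)=\sum_{j\in A}\lambda_{ij}$ and $D_i=\lambda(i,N)$.

**Definition 2.1 (Trajectories).** Worker $i$ reports improvements with error at most $\beta_i\ge0$ and accepts a move when the report exceeds $\delta_i>0$. Its *surplus* is $\alpha_i=\delta_i-\beta_i$, and it is *deficient* if $\alpha_i<0$. A move is *admissible* if $\Delta_i(s,a)>\alpha_i$. A *trajectory* is a sequence of admissible moves, made one at a time. It is *closed* if it ends where it began. A worker is *restless* on a trajectory if it moves infinitely often, and otherwise it *settles*.

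Every accepted move is admissible. Conversely, the stationary report $\Delta_i+\beta_i$ accepts every admissible move. Trajectories are therefore exactly the move sequences that the error bounds allow. Reads are fresh until Section 7.

**Definition 2.2 (Persistent resampling).** In each round a uniformly random worker $i$ adds fresh independent errors, uniform on $[-\beta_i/2,\beta_i/2]$, to the costs of its actions. It moves to a uniformly random action among those whose noisy improvement exceeds $\delta_i$, if there is one.

Under these dynamics a move has positive probability exactly when it is admissible.

**Definition 2.3 (Closure).** Put $C_0=\varnothing$ and
$$C_{t+1}=\{i:\lambda(i,C_t)>\alpha_i\}.$$
These sets increase, and $C_1$ is the set of deficient workers. Their union $C$ is the *closure*. A worker $i\in C$ has *infection time* $\tau(i)=\min\{t:i\in C_t\}$ and *slack* $\varepsilon_i=\lambda(i,C_{\tau(i)-1})-\alpha_i>0$.

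If $\lambda$ is an adjacency matrix and all nondeficient surpluses lie in $[r-1,r)$, this is $r$-neighbor bootstrap percolation started from the deficient workers.

## 3 A WORKBOARD GAME WITH CARRIES

Call a game *pairwise* if $\Phi(s)=\sum_i\phi_i(s_i)+\sum_{i<j}\psi_{ij}(s_i,s_j)$. All our constructions are pairwise, and this places them among the workboard games of Anonymous (2026). We need only the case in which actions are bundles of tags, tags have nonnegative values, and a worker is paid for the tags it alone holds. Improvements are then changes in the total covered value $W$.

**Proposition 3.1 (Workboard form).** *Every pairwise game has the same improvements as a workboard game.*

*Proof.* Shift each $\psi_{ij}$ to be nonnegative. Create a tag of value $\psi_{ij}(a,b)$ held by action $a$ of $i$ and by action $b$ of $j$. Let $V_i(a)$ be the total value of these tags in action $a$ of $i$. Add to that action a private tag of value $H-\phi_i(a)-V_i(a)$, with $H$ large. Each pair of workers shares exactly one tag, so $W=nH-\Phi$. □

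This is a variant of the representation of potential games by congestion games (Monderer & Shapley, 1996).

Write $\{x\}$ for the fractional part of $x$. For $0\le d<1$,
$$\{x\}-\{x+d\}=\mathbf 1[\{x\}+d\ge1]-d.\tag{1}$$
The two possible values differ by one. Hence a *sawtooth table* $\psi(a,b)=\{u(a)+v(b)\}$ has mixed differences of absolute value at most one, for any real functions $u,v$.

**Definition 3.2 (Carry game).** For an integer $p\ge2$, the carry game has $S_i=\mathbb Z_p$ and
$$\Phi(s)=\sum_{i<j}\lambda_{ij}\left\{\frac{s_i+s_j}{p}\right\}.$$

By (1), this game belongs to $\mathcal G(\lambda)$, and an increment has improvement
$$\Delta_i(s,s_i+1)=\sum_j\lambda_{ij}\,\mathbf 1[s_i+s_j\equiv-1]-\frac{D_i}{p}.\tag{2}$$
Thus a neighbor in the right position pushes $i$ forward with almost its whole influence. In any other position it resists with only a $1/p$ fraction of it.

## 4 THE CLOSURE AND SETTLING GUARANTEE

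**Lemma 4.1 (Containment).** *In every game of $\mathcal G(\lambda)$, every worker outside $C$ settles. This holds even if the workers in $C$ move arbitrarily.*

*Proof.* Fix actions $z$ for the workers in $C$, and put $\Psi(s)=\Phi(z,s_{N\setminus C})$. Moves in $C$ leave $\Psi$ unchanged. An admissible move by $i\notin C$ lowers $\Psi$ by more than $\alpha_i-\lambda(i,C)$, as one sees by changing the coordinates in $C$ one at a time. This number is nonnegative because $i\notin C$. Finally, $\Psi$ takes finitely many values. □

Number the workers of $C$ as $1,\dots,k$ in order of infection time. Call $i\in C$ *steerable* if the following holds for every fixed choice of actions outside $\{1,\dots,i\}$: any action of $i$ can be joined to any other by a chain of steps, each admissible for some choice of the actions of $1,\dots,i-1$.

**Lemma 4.2 (Steering).** *Suppose every worker in $C$ is steerable. Then admissible moves in $C$ lead from any profile to any other that agrees with it outside $C$. Under persistent resampling, every worker in $C$ with at least two actions is almost surely restless.*

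*Proof.* We show by induction that workers $1,\dots,i$ can reach any joint configuration while all others stay fixed. Take a chain from the current action of $i$ to its target. Before each step, use the induction hypothesis to bring workers $1,\dots,i-1$ to actions that make the step admissible. After the last step, bring them to their own targets.

Since $S$ is finite, there are then $T$ and $\pi>0$ such that, from every profile, a given worker in $C$ with at least two actions moves within $T$ rounds with probability at least $\pi$. It therefore moves infinitely often almost surely. □

**Theorem 4.3 (Exact settling rule).** *A worker settles on every trajectory of every game in $\mathcal G(\lambda)$ if and only if it lies outside $C$. Moreover, suppose $p\,\varepsilon_i>D_i$ for all $i\in C$. Then persistent resampling in the carry game, from any initial profile, almost surely has restless set exactly $C$.*

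*Proof.* Set every worker before $i$ to the action $-1-s_i$. By (2), the increment of $i$ has improvement at least $\alpha_i+\varepsilon_i-D_i/p>\alpha_i$, whatever the remaining workers hold. Increments connect $\mathbb Z_p$, so $i$ is steerable. Lemmas 4.1 and 4.2 give the second claim, and the first follows by taking $p$ large. □

The carry game does not depend on who is deficient, so results on bootstrap percolation transfer to a single fixed game.

**Corollary 4.4 (A sharp threshold on the grid).** *Run persistent resampling in the five-action carry game on the $L\times L$ grid, with unit influences and margins. Independently give each worker error bound $2$ with probability $q$, and $0$ otherwise. Let $L\to\infty$ and $q\to0$. The probability that no worker settles tends to $1$ if $\liminf q\ln L>\pi^2/18$, and to $0$ if $\limsup q\ln L<\pi^2/18$.*

*Proof.* The surpluses are $\pm1$, so $C$ is the two-neighbor closure of the deficient workers. Also $\varepsilon_i\ge1$ and $D_i\le4$, so Theorem 4.3 applies. Holroyd (2003, Theorem 1) proves that the probability that this closure fills the grid has the stated limits. □

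**How many actions are needed.** Consider the *chain* of workers $0,1,\dots,k$, with unit influence between consecutive workers and none otherwise. Let $\alpha_0=-\gamma<0$, and let the other surpluses equal $\alpha\in[0,1)$. The carry game keeps the whole chain restless, whatever its length, once $p>\max\{2/(1-\alpha),1/\gamma\}$. For $k\ge2$ and $\gamma\ge1/2$ this is within one action of optimal.

**Proposition 4.5 (Necessary number of actions).** *On the chain, suppose every worker has at most $p$ actions and some worker $v\ge2$ is restless. Then $\alpha<(1-1/p)^2$, and hence $p>2/(1-\alpha)-1$.*

*Proof.* Take $v$ to be the last restless worker. Since $S$ is finite, some closed trajectory has $m\ge1$ moves of $v$ and none of any later worker. With the later workers fixed, the zero influences give
$$\Phi=\chi(s_{v-2},s_{v-1})+\psi(s_{v-1},s_v)+(\text{terms free of }s_{v-1},s_v).$$
Indeed, take $\psi$ to be the drop in $\Phi$ on resetting $s_v$ to a reference action, and $\chi$ the further drop on resetting $s_{v-1}$.

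Keep only the moves of $v-1$ and $v$. Label each move of $v-1$ with the action that $v-2$ held at the time. Between cyclically consecutive moves of $v$, erase loops from the action sequence of $v-1$. This leaves a closed walk of the pair with $m'\le(p-1)m$ moves of $v-1$.

Sum the improvements of the remaining moves. The $\psi$ terms cancel. The walk of $v-1$ splits into simple cycles. On a cycle of length $\ell\le p$, the $\chi$ terms would cancel if every label equaled the first, so they sum to at most $\ell-1\le(1-1/p)\ell$. Thus $\alpha(m+m')<(1-1/p)m'$. This forces $m'>0$, and $m+m'\ge m'p/(p-1)$ gives the first claim. The second follows from $1-\alpha>2/p-1/p^2\ge2/(p+1)$. □

## 5 LONG-RUN ACTIVITY

Theorem 4.3 says who can be restless, but not how often they move. For $m\in\mathbb R^N_{\ge0}$ and $A\subseteq N$, define
$$\operatorname{cut}_A(m)=\sum_{i\in A,\;j\notin A}\lambda_{ij}\min\{m_i,m_j\}.$$

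**Theorem 5.1 (Flow law).** *Take any closed path of unilateral moves, admissible or not, in a game of $\mathcal G(\lambda)$. Let worker $i$ make $m_i$ moves with total improvement $G_i$. There are numbers $f_{ij}=-f_{ji}$ with*
$$G_i=\sum_jf_{ji},\qquad |f_{ij}|\le\lambda_{ij}\min\{m_i,m_j\}.$$
*In particular, $\sum_{i\in A}G_i\le\operatorname{cut}_A(m)$ for every $A\subseteq N$.*

*Proof.* Renumber the workers so that $m_1\ge\dots\ge m_n$. Let $P_j$ be the path with coordinates $1,\dots,j$ held at their initial values. Let $G_i^j$ be the total drop in $\Phi$ along $P_j$ over the steps at which $i$ moved in the original path. Then $G_i^0=G_i$, and $G_i^j=0$ for $i\le j$. Each $P_j$ is closed, so $\sum_iG_i^j=0$.

For $j<i$, define $f_{ji}=G_i^{j-1}-G_i^j$ and $f_{ij}=-f_{ji}$. The paths $P_{j-1}$ and $P_j$ differ only in coordinate $j$. Hence $|f_{ji}|\le\lambda_{ij}m_i$, and $m_i$ is the smaller count. Finally,
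$$\sum_{j<i}f_{ji}=G_i-G_i^{i-1},\qquad \sum_{l>i}f_{li}=\sum_{l>i}\big(G_l^i-G_l^{i-1}\big)=G_i^{i-1},$$
where the last equality uses the zero sums for $P_i$ and $P_{i-1}$. Adding gives the identity. Flows inside $A$ cancel, which gives the inequality. □

The law does not assume a pairwise game. Its converse needs only pairwise games.

**Theorem 5.2 (Exact activity condition).** *Let $m$ be a nonzero vector of nonnegative integers with support $U$. Some positive multiple of $m$ counts the moves of a closed trajectory in some game of $\mathcal G(\lambda)$ if and only if*
$$\sum_{i\in A}\alpha_im_i<\operatorname{cut}_A(m)\qquad\text{for every nonempty }A\subseteq U.\tag{3}$$
*The game can be taken to be a workboard game.*

*Proof.* On a closed trajectory, $G_i>\alpha_im_i$ for every worker that moves. Theorem 5.1 and homogeneity give (3).

For the converse we use the supply–demand theorem of Gale (1957). Given symmetric capacities $u_{ij}\ge0$ and real demands $d_i$ on $U$, suppose $\sum_{i\in A}d_i\le\sum_{i\in A,\,j\in U\setminus A}u_{ij}$ for all $A\subseteq U$. Then there is an antisymmetric $f$ with $|f_{ij}|\le u_{ij}$ and $\sum_jf_{ji}\ge d_i$.

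Put $M_i=Km_i$ for an integer $K\ge2$, and take
$$u_{ij}=\lambda_{ij}(\min\{M_i,M_j\}-1),\qquad d_i=\alpha_iM_i+1.$$
Since (3) is strict, the hypothesis holds for large $K$. Fix the resulting flow $f$.

Give each worker outside $U$ a single action. Give $i\in U$ the actions $\mathbb Z_{M_i}$, and let it increment at $M_i$ equally spaced times on a circle. Choose the offsets so that no two moves coincide. One revolution is a closed path with move counts $Km$.

Name each pair in $U$ so that $M_i\le M_j$. While $j$ holds an action $b$, worker $i$ moves at most once. Let $e(b)$ be the action of $i$ at the moment $j$ leaves $b$, and define
$$\psi_{ij}(a,b)=\frac{f_{ji}}{M_i-1}\left\{\frac{a-e(b)}{M_i}\right\}.$$
This is a sawtooth table multiplied by a number of absolute value at most $\lambda_{ij}$. Every move of $i$ goes from $e(b)-1$ to $e(b)$, so it lowers $\psi_{ij}$ by $f_{ji}/M_i$. Over a revolution, the moves of $i$ lower the table by $f_{ji}$. The path is closed, so the moves of $j$ lower it by $f_{ij}$. Under the sum of all the tables, worker $i$ therefore gains $G_i=\sum_jf_{ji}>\alpha_iM_i$.

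It remains to spread this gain evenly. Worker $i$ leaves each action $a$ exactly once, with some improvement $g_i(a)$. Choose private terms satisfying
$$\phi_i(a)-\phi_i(a+1)=G_i/M_i-g_i(a).$$
This is possible because the right side sums to zero over $a$. Private terms change no influence, and every move of $i$ now has improvement $G_i/M_i>\alpha_i$. Proposition 3.1 completes the proof. □

A *share vector* of an infinite trajectory is a limit point, as $T\to\infty$, of the fractions of its first $T$ moves made by each worker.

**Corollary 5.3 (The activity polytope).** *The share vectors arising in $\mathcal G(\lambda)$ form a dense subset of the polytope of probability vectors $x$ supported on $C$ with*
$$\sum_{i\in A}\alpha_ix_i\le\operatorname{cut}_A(x)\qquad\text{for all }A\subseteq N.\tag{4}$$

*Proof.* Each $\operatorname{cut}_A$ is piecewise linear, concave and homogeneous, hence superadditive. Erase closed subtrajectories from a prefix until fewer than $|S|$ moves remain. The counts of each erased piece satisfy (4), and so does their sum. Thus share vectors satisfy (4), and Lemma 4.1 gives their support.

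Conversely, let $x$ lie in the polytope. By Lemma 4.2, a carry game has a closed trajectory moving exactly the workers in $C$. Its count vector $m$ satisfies (3). So does $x+\epsilon m$ for every $\epsilon>0$, and so do nearby rational vectors with support $C$. Apply Theorem 5.2 and repeat the closed trajectory. □

**Corollary 5.4 (Activity and infection time).** *Let $\lambda$ be the adjacency matrix of a graph of maximum degree $d$. Let deficient workers have surplus $-\gamma$ and all others surplus $\alpha$, where $r-1<\alpha<r\le d$ for an integer $r\ge1$. If $v\in C$ is not deficient, the supremum $x_v^*$ of its share satisfies*
$$\frac1n\left(\frac{\min\{r-\alpha,\gamma\}}{d}\right)^{\tau(v)-1}\le x_v^*\le\frac{\gamma}{\gamma+\alpha}\left(\frac{d-\alpha}{d-r+1}\right)^{\tau(v)-2}.$$

*Proof.* Put $X_t=\sum_{i\notin C_t}x_i$. Taking $A=N$ in (4) gives $X_1\le\gamma/(\gamma+\alpha)$. A worker outside $C_{t+1}$ has at most $r-1$ neighbors in $C_t$. For $t\ge1$, taking $A=N\setminus C_t$ therefore gives
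$$\alpha X_t\le d(X_t-X_{t+1})+(r-1)X_{t+1}.$$
Iterating and using $x_v\le X_{\tau(v)-1}$ proves the upper bound.

For the lower bound, put $\kappa=\min\{r-\alpha,\gamma\}/d$ and take $x_i$ proportional to $\kappa^{\tau(i)-1}$ on $C$. Send flow $x_i$ into $i$ from each neighbor infected strictly earlier. The net inflow is at least $(r-d\kappa)x_i$ at a nondeficient worker and at least $-d\kappa x_i$ at a deficient one. In both cases it is at least $\alpha_ix_i$. Summing over $A$ gives (4). □

**An exact rate on the chain.** Take the chain of Section 4 with $0<\alpha<1$ and $\gamma\le1$. A worker outside $C_t$ has at most one neighbor in $C_t$, so the upper bound holds with $d$ replaced by $1$. It is attained: take $X_t=\gamma(1-\alpha)^{t-1}/(\gamma+\alpha)$ for $1\le t\le k$, and send flow $\alpha X_t$ from worker $t-1$ to worker $t$. Hence
$$x_k^*=\frac{\gamma}{\gamma+\alpha}(1-\alpha)^{k-1}.$$
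A distant worker can thus look settled for exponentially long and still never settle.

## 6 RANDOM GAMES AND BEST RESPONSES

The carry game is designed, and its workers may accept a move when a better one exists. We remove these two features in turn. In this section $\lambda$ is the adjacency matrix of a graph, and $C$ is its closure, numbered as in Section 4.

**Theorem 6.1 (Random pairwise games).** *For every $d\ge1$ and $\varepsilon>0$ there is a constant $c$ with the following property. On a graph of maximum degree at most $d$, give each worker $p\ge c\ln(2n/\zeta)$ actions, where $0<\zeta<1$. Let $\Phi$ be a sum of edge tables with independent uniform entries in $[0,1]$. With probability at least $1-\zeta$, the following holds for all margins and error bounds with $\varepsilon_i\ge\varepsilon$ on $C$: persistent resampling from any profile almost surely has restless set exactly $C$.*

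*Proof.* Mixed differences can be close to two here, so containment needs its own argument. A move by $i\notin C$ changes the tables joining $i$ to $C$ by at most $\lambda(i,C)\le\alpha_i$ in total. If admissible, it strictly lowers the sum of the tables with both endpoints outside $C$. Moves in $C$ leave that sum unchanged, so all workers outside $C$ settle.

Fix an integer $q>2d/\varepsilon$, and consider two properties of the tables.

(a) For all adjacent $i,j$ and all distinct $a,a'\in S_i$, some $b\in S_j$ has $\psi_{ij}(a,b)-\psi_{ij}(a',b)\ge1-1/q$.

(b) For every $i$ and every choice of its neighbors' actions, the vectors $(\psi_{ij}(a,s_j))_j$, for $a\in S_i$, meet every cell of the partition of the unit cube into cubes of side $1/q$.

By union bounds, these fail with probability at most $ndp^2e^{-p/(2q^2)}$ and $n(pq)^de^{-p/q^d}$, respectively. The sum is at most $\zeta$ for a suitable $c$.

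Suppose both hold. Let $i\in C$ have $r\ge\alpha_i+\varepsilon$ neighbors among $1,\dots,i-1$, and fix the actions of its other neighbors. By (b), passing through adjacent cells joins any two actions of $i$ by steps that change each table with a fixed neighbor by at most $2/q$. For each step, choose the actions of the $r$ earlier neighbors by (a). The step then has improvement at least $r-2d/q>\alpha_i$. Thus $i$ is steerable, and Lemma 4.2 applies. □

**Theorem 6.2 (Best responses).** *If $C\ne\varnothing$, some workboard game in $\mathcal G(\lambda)$ has a closed trajectory that moves exactly the workers in $C$, and on which every move of a nondeficient worker goes to its unique best response.*

*Proof.* Give each worker outside $C$ one action. For $i\in C$, call its earlier neighbors in $C$ *drivers* and its later ones *followers*. The number $r_i$ of drivers exceeds $\alpha_i$. Choose $1\ge w_1>\dots>w_k>0$ with $r_iw_i>\alpha_i$. Let $R\ge4$ be a large even integer, and put $B=R^2$ and $h_i=B^{-(k+1-i)}$.

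*The path.* Let $S_i$ be the set $(\mathbb Z+\frac12)h_i$ on the circle $\mathbb R/\mathbb Z$. A clock runs around the circle, and each worker holds its first action ahead of the clock. When the clock reaches that action $y$, the worker moves to $y+h_i$. For $j<i$ we have $S_i\subseteq h_j\mathbb Z$, so every point of $S_i$ is at distance $h_j/2$ from $S_j$. In particular, moves never coincide.

*The game.* Let $z_i(x)$ be the last point of $S_i$ at or before $x$. For each edge $j<i$ in $C$, with $x\in S_j$ and $y\in S_i$, set
$$\psi_{ji}(x,y)=\frac{w_i}{Rh_j}\int_0^{Rh_j}\{y-z_i(x+u)-h_i\}\,du.$$
Let $\Phi$ be the sum of these tables. Each is $w_i$ times an average of sawtooth tables, so the game lies in $\mathcal G(\lambda)$.

Consider the move of $i$ at time $y$, and lift the circle to the real line. Write its actions as $x_a=y+ah_i$ for $1\le a\le1/h_i$. The intended action is $x_1$, and $a=1/h_i$ gives the incumbent.

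*Drivers.* A driver $j$ holds $y+h_j/2$. Since $(R+\frac12)h_j<h_i$, we have $z_i=y$ throughout the integral. The drivers therefore contribute exactly $r_iw_i(a-1)h_i$ to the potential at $x_a$.

*Followers.* A follower $l$ holds a point $z$ with $z-h_l<y<z$. It contributes $w_lF(x_a)$, where $F(x)$ is the average over $[x,x+Rh_i]$ of $E(v)=\{z-z_l(v)-h_l\}$. The function $E$ takes values in $[0,1-h_l]$, and
$$E=0\text{ on }[z-h_l,z),\qquad E=1-h_l\text{ on }[z,z+h_l),\qquad E(v)\ge1-h_l-(v-z)\text{ for }v\ge z.\tag{5}$$
Call $l$ *near* if $z\le y+(R+1)h_i$. If $l$ is not near, then $F(y)=F(x_1)=0$, the least possible value. The points held by distinct followers are at least $Bh_i/2>(R+1)h_i$ apart, so at most one follower is near.

Suppose $l$ is near. If $a\le B/2$, then $x_a+Rh_i<z+h_l$. The first two parts of (5) then give $F(x_a)\ge F(x_1)$. If $a>B/2$, then $x_a\ge z$, and the last part gives $F(x_a)\ge F(x_1)-(a+R)h_i$.

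*Conclusion.* A nondeficient worker has $r_i\ge1$. Relative to $x_1$, the action $x_a$ therefore raises the potential by at least $w_i(a-1)h_i$, less $w_l(a+R)h_i$ when $l$ is near and $a>R^2/2$. Since $w_i>w_l$, this is positive for all $a\ge2$ when $R$ is large. So $x_1$ is the unique best response.

Finally, $F$ is an average of a $[0,1]$-valued function over a window of length $Rh_i$, so $|F(x_1)-F(y)|\le1/R$. Every scheduled move, including those of deficient workers, has improvement at least $r_iw_i(1-h_i)-1/R$. This exceeds $\alpha_i$ for large $R$. Apply Proposition 3.1. □

**Equal influences matter.** Take three workers with $\lambda_{01}=1$, $\lambda_{12}=10$, $\lambda_{02}=0$ and surpluses $(-1,\frac12,2)$. All three lie in the closure, yet worker 2 settles if worker 1 only best-responds. Otherwise some such closed trajectory has $m\ge1$ moves of worker 2. Between consecutive ones, merge the moves of worker 1 into a single move, made at the time of the last. The new closed path has $G_1\ge0$, $G_2>2m$ and at most $m$ moves of worker 1. Theorem 5.1 gives $G_1+G_2\le m$, a contradiction.

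## 7 STALE LINKS

We return to general $\lambda$. Give each worker a set $Z_i\subseteq N\setminus\{i\}$ of coordinates that it may read from earlier profiles, separately for each coordinate. It reads all others fresh. Along each trajectory the ages must be bounded, but the bound is arbitrary. A move is now admissible if its improvement at the read profile exceeds $\alpha_i$.

Call $U\subseteq N$ *self-sustaining* if it can be ordered so that every $i\in U$ satisfies
$$\alpha_i<\lambda(i,E_i),\qquad E_i=\{j\in U:j\text{ precedes }i\text{ or }j\in Z_i\}.$$

**Theorem 7.1 (Exact restless sets).** *A set $U$ is the restless set of some trajectory in some game of $\mathcal G(\lambda)$ if and only if it is self-sustaining.*

*Proof.* Let $U\ne\varnothing$ be the restless set. Eventually only $U$ moves, and all reads of coordinates outside $U$ are correct. Build $V\subseteq U$ from the empty set by adding, while possible, any $i\in U$ with $\alpha_i<\lambda(i,V\cup(Z_i\cap U))$. Fix actions $z$ for $V$. At a late move of $i\in U\setminus V$, the read profile differs from $(z,s_{N\setminus V})$ only on $V\cup(Z_i\cap U)$. The move therefore strictly lowers $\Phi(z,s_{N\setminus V})$, which moves in $V$ leave unchanged. Hence $V=U$, and the order of addition is the required one.

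Conversely, use the carry game on $U$, with $p$ so large that $\lambda(i,E_i)-D_i/p>\alpha_i$ on $U$. Give the other workers one action. To create a history we borrow the start-up actions of Anonymous (2026). For each residue $a\in\{0,\dots,p-1\}$, add an action $\top_a$ that interacts as $a$ does and carries private cost $(p-a)H$. For large $H$, each worker in $U$ can pass through $\top_0,\dots,\top_{p-1},0$ with fresh reads. Every residue of every such worker is then in the history.

An increment of $i$ is admissible if its predecessors hold $-1-s_i$ and the other members of $E_i$ are read at that residue. The induction in Lemma 4.2 now gives a closed sequence of increments that moves every worker in $U$. It takes each of them through all residues. When it is repeated, every required read is found in the previous period, or in the start-up phase for the first period. The ages are therefore bounded. □

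For example, take a connected graph with unit influences and all surpluses in $[0,1)$. With fresh reads every worker settles. If a single worker may read a single neighbor stale, the entire team can be kept restless.

## 8 SCOPE BOUNDARY AND LIMITATIONS

We assume a fixed exact-potential game and bounded report errors, and we make no empirical claim about language-model teams. Apart from Theorem 6.1, exactness is over the class $\mathcal G(\lambda)$; a particular game may have fewer restless workers. Theorems 5.2, 6.2 and 7.1 each exhibit one trajectory and may use large action sets or long delays. In Theorem 6.2 the deficient workers need not best-respond. We do not characterize best responses under unequal influences, reports that come from one fixed scalar score, or stale links with a prescribed age bound.

## 9 CONCLUSION

A worker's own calibration does not decide whether it settles. With fresh reads, it is safe in every game with the given influences exactly when bootstrap percolation from the deficient workers fails to reach it. Within the closure, cut inequalities determine how the moves can be shared. The shortfall that starts the process may be arbitrarily small, and a single stale link can take its place.
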